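# Faces of the Dual Optimal Set and Calmness Modulus in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear programs in $\mathbb R^n$, $n\ge2$, with a unique optimal solution and a Slater point. All coefficients are perturbed, and perturbations are measured row by row through an arbitrary norm. Cánovas, Henrion, Parra and Toledo estimated the calmness modulus of the argmin mapping, and the critical objective size, using perturbations whose multipliers tend to a vertex of the dual optimal set. For every norm, we find the least $d$ such that multipliers tending to faces of dimension at most $d$ give the exact modulus of all these programs. It equals $\max\{0,\min\{n-3,g-2\}\}$, where $g$ is the largest number of linearly independent gradients of the norm on a two-dimensional subspace. Thus vertices always suffice if and only if $n\le3$ or the norm comes from an inner product. For the $\ell_p$ norm and $n\ge3$, the least dimension is $\min\{n-3,p-2\}$ if $p$ is an even integer, and $n-3$ otherwise. For any smaller $d$, we construct a program whose critical objective size is infinite, although these faces yield only a finite one. Finally, the worst relative error in the modulus, over all dimensions and norms, has exact order $d^{-2}$.

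**Keywords** Calmness · Linear programming · Lagrange multipliers · Inner product spaces

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 46C15

## 1 Introduction

A degenerate linear program may have a whole polytope of Karush–Kuhn–Tucker (KKT) multipliers. When looking for the perturbations that move its solution fastest, one would like to examine only the vertices of this polytope. This paper determines when that is enough and, when it is not, which faces are needed.

We work with the problem
$$P(c,a,b):\qquad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},$$
where $x\in\mathbb R^n$, $n\ge2$, and the prime denotes transposition. We write $\pi=(c,a,b)$ and denote the optimal set by $\mathcal S(\pi)$. The space of variables carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. Parameters are measured by
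$$\|\pi\|:=\max\{\|c\|_*,\ \|a_t\|_*,\ |b_t| : t\in T\}.$$

**Assumptions** Throughout, a *program* is a nominal parameter $\bar\pi=(\bar c,\bar a,\bar b)$, with any finite number of constraints, such that

- $\mathcal S(\bar\pi)$ consists of a single point $\bar x$;
- some point satisfies all the nominal constraints strictly (Slater condition).

In particular $\bar c\ne0$. The *calmness modulus* of $\mathcal S$ at $(\bar\pi,\bar x)$ is
$$\kappa(\bar\pi):=\limsup_{\substack{(\pi,x)\to(\bar\pi,\bar x)\\ x\in\mathcal S(\pi),\ \pi\ne\bar\pi}}\frac{\|x-\bar x\|}{\|\pi-\bar\pi\|}.$$

Cánovas, Hantoute, Parra and Toledo [5] obtained an upper bound on $\kappa(\bar\pi)$. Cánovas, Henrion, Parra and Toledo [7] showed that it involves only the minimal KKT index sets, which are the supports of the vertices of the dual optimal set. They also proved that it is attained exactly when $\|\bar c\|_*$ does not exceed a threshold, the *critical objective size*. Their lower bound [7, Theorem 4.1] and the finer strategies of [7, Section 6] use perturbed problems whose multipliers converge to a vertex. If $\bar a$ is kept fixed, minimal KKT index sets give the exact modulus for every norm [6, Corollary 2].

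We ask how far this approach can go under full perturbations. The answer depends on the norm through a single integer, its gradient rank. In particular, for every non-Euclidean norm in dimension at least four there is a program whose modulus is missed by all perturbations with multipliers tending to a vertex, however they are designed.

Extreme multipliers are a familiar tool in nonlinear programming; see Kyparisis [12] for directional derivatives of solutions and Gfrerer and Mordukhovich [10] for tilt stability. Recent work on moduli in linear optimization concerns the Hoffman constant of the argmin mapping [3], fully perturbed feasible sets [4], and the reduction of semilocal moduli to calmness moduli [2]. To our knowledge, these works leave the present question untouched.

Section 2 defines the moduli attached to faces and linearizes the KKT conditions. Section 3 introduces the gradient rank. Section 4 proves that faces of the announced dimension suffice, and Section 5 shows that smaller ones do not. Section 6 quantifies the error made with smaller faces, and Section 7 gathers the conclusions.

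## 2 Preliminaries

We write $\sigma_X$ for the support function of a set $X$, and $\operatorname{ri}X$ and $\operatorname{rbd}X$ for its relative interior and relative boundary. The Euclidean norm is $|\cdot|$. The *$d$-skeleton* of a polytope is the union of its faces of dimension at most $d$.

Let $I$ be the set of indices active at $\bar x$. The dual optimal set
$$\Delta:=\Big\{\lambda\in\mathbb R^I_+ : \bar c+\sum_{t\in I}\lambda_t\bar a_t=0\Big\}$$
is a nonempty polytope by the Slater condition. Denote its $d$-skeleton by $\Delta_d$. Thus $\lambda\in\Delta_d$ if and only if the cardinality of $\operatorname{supp}\lambda$ exceeds the rank of $\{\bar a_t: t\in\operatorname{supp}\lambda\}$ by at most $d$. The supports of the vertices form the family $\mathcal M$ of minimal KKT index sets. Put $R:=\|\bar x\|+1$.

**Theorem 2.1** ([5, Theorem 4.2(i)], [7, Corollary 3.1]) *Let $C_D:=\operatorname{conv}\{\bar a_t,\ t\in I;\ -\bar a_t,\ t\in D\}$, which contains $0$ in its interior for $D\in\mathcal M$. Then, with $d_*$ the distance in the dual norm,*
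$$\kappa(\bar\pi)\le U:=\max_{D\in\mathcal M}\frac{R}{d_*(0,\operatorname{bd}C_D)}.$$

For $k>0$ let $\bar\pi_k:=(k\bar c,\bar a,\bar b)$. This program has dual optimal set $k\Delta$ and the same bound $U$. The critical objective size of [7] is
$$\tau(\bar\pi):=\|\bar c\|_*\sup\{k>0:\kappa(\bar\pi_k)=U\}.$$

**Definition 2.1** For an integer $d\ge0$, let $\kappa_d(\bar\pi)$ be the supremum of
$$\limsup_{r\to\infty}\frac{\|x^r-\bar x\|}{\|\pi^r-\bar\pi\|}$$
over all sequences $\bar\pi\ne\pi^r\to\bar\pi$ and $\mathcal S(\pi^r)\ni x^r\to\bar x$ that admit KKT multipliers $\lambda^r$ converging to a point of $\Delta_d$ (extended by zeros outside $I$). Define $\tau_d(\bar\pi)$ as $\tau(\bar\pi)$, with $\kappa_d$ in place of $\kappa$.

The Slater condition keeps the multipliers of nearby problems bounded. Hence $\kappa_0\le\kappa_1\le\dots\le\kappa$, and $\kappa_d=\kappa$ for $d\ge\dim\Delta$.

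**Remark 2.1** In [7, Theorem 4.1 and Section 6] the perturbed multipliers are supported on a member of $\mathcal M$, so the lower estimates obtained there are at most $\kappa_0$. Definition 2.1 is more permissive, since it allows further active constraints with multipliers tending to zero.

We need a first-order description of $\kappa_d$. For $h\in\mathbb R^n$ put
$$s_t(h):=-\bar a_t'h,\qquad D(h):=\{t\in I:s_t(h)\le1\},\qquad K(h):=\mathbb R\bar c-\operatorname{cone}\{\bar a_t:t\in D(h)\}.$$
Note that
$$\sum_t\lambda_ts_t(h)=\bar c'h\quad\text{for all }\lambda\in\Delta. \tag{1}$$
Call $(h,\lambda)\in\mathbb R^n\times\Delta$ *compatible* if $s_t(h)\ge-1$ for all $t\in I$ and $\operatorname{supp}\lambda\subset D(h)$. The polar of $C_D$ consists of the vectors compatible with the vertex supported on $D$. Also, the support of any multiplier contains that of a vertex. Therefore
$$U=R\max\{\|h\|:(h,\lambda)\text{ is compatible for some }\lambda\}. \tag{2}$$

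For $s\in[-1,1]$ and compatible $(h,\lambda)$, define
$$G(s):=\{\alpha\in B_*:|\alpha'\bar x-Rs|\le1\},\qquad Q(h,\lambda):=B_*+\sum_{t\in\operatorname{supp}\lambda}\lambda_tG(s_t(h)).$$
The graph of $G$ is compact and convex. Moreover, $su\in G(s)$ whenever $u\in B_*$ and $u'\bar x=\|\bar x\|$. A compatible pair is *admissible* if $Q(h,\lambda)\cap K(h)\ne\emptyset$.

The next lemma comes from linearizing the KKT system, as is customary in directional sensitivity analysis (see [1]).

**Lemma 2.1** *We have $\kappa_d(\bar\pi)=R\sup\{\|h\|:(h,\lambda)\text{ is admissible for some }\lambda\in\Delta_d\}$.*

*Proof* Take sequences as in Definition 2.1, with $\lambda^r\to\lambda$, and let $\varepsilon_r:=\|\pi^r-\bar\pi\|$. Write
$$\pi^r=\bar\pi+\varepsilon_r(\gamma^r,\alpha^r,\beta^r),\qquad x^r=\bar x+\varepsilon_rRh^r.$$
By Theorem 2.1, $(h^r)$ is bounded. Along a subsequence realizing the upper limit, we may assume that $(\gamma^r,\alpha^r,\beta^r,h^r)\to(\gamma,\alpha,\beta,h)$ and that all $\lambda^r$ have the same support $J\subset I$.

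Feasibility gives $Rs_t(h)\ge\alpha_t'\bar x-\beta_t$ for $t\in I$, with equality for $t\in J$. Hence $(h,\lambda)$ is compatible, $J\subset D(h)$, and $\alpha_t\in G(s_t(h))$ for $t\in J$. Moreover,
$$\gamma^r+\sum_t\lambda^r_t\alpha^r_t=-\varepsilon_r^{-1}\Big(\bar c+\sum_t\lambda_t^r\bar a_t\Big)\in K(h).$$
Since $K(h)$ is closed, $(h,\lambda)$ is admissible.

Conversely, let $(h,\lambda)$ be admissible with $h\ne0$. Write
$$\gamma+\sum_{t\in D(h)}\lambda_t\alpha_t=\theta\bar c-\sum_{t\in D(h)}\mu_t\bar a_t,$$
with $\gamma\in B_*$, $\alpha_t\in G(s_t(h))$, $\theta\in\mathbb R$ and $\mu\ge0$. For small $\varepsilon>0$ put
$$x^\varepsilon:=\bar x+\varepsilon Rh,\qquad \lambda^\varepsilon:=(1+\varepsilon\theta)\lambda+\varepsilon\mu.$$
For $t\in D(h)$ let $a_t^\varepsilon:=\bar a_t+\varepsilon\alpha_t$ and $b^\varepsilon_t:=(a_t^\varepsilon)'x^\varepsilon$. Leave the other constraints unchanged; they hold at $x^\varepsilon$. Finally let $c^\varepsilon:=-\sum_t\lambda_t^\varepsilon a_t^\varepsilon$.

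Then $(x^\varepsilon,\lambda^\varepsilon)$ is a KKT pair for $\pi^\varepsilon$, and
$$c^\varepsilon=\bar c+\varepsilon\gamma+O(\varepsilon^2),\qquad b_t^\varepsilon=\bar b_t+\varepsilon(\alpha_t'\bar x-Rs_t(h))+O(\varepsilon^2)\quad(t\in D(h)).$$
So $\|\pi^\varepsilon-\bar\pi\|\le\varepsilon+O(\varepsilon^2)$ and $\lambda^\varepsilon\to\lambda$. Also $\pi^\varepsilon\ne\bar\pi$, because $x^\varepsilon\ne\bar x$. □

## 3 Gradient Rank of a Norm

A point $x\ne0$ is *smooth* if the norm is differentiable at $x$. The gradient is then the only $\alpha\in B_*$ with $\alpha'x=\|x\|$. By a *plane* we mean a two-dimensional linear subspace.

**Definition 3.1** The *gradient rank* $g$ of the norm is the largest number of smooth points that lie in one plane and have linearly independent gradients. We put
$$d^*:=\max\{0,\min\{n-3,\ g-2\}\}.$$

**Lemma 3.1** *For every plane $E$ there is a subspace $Y$, with $\dim Y\le g$, such that every element of $B_*$ agrees on $E$ with some element of $B_*\cap Y$. In particular, $g\ge2$.*

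*Proof* Almost every point is smooth. By Fubini's theorem, for almost every pair $(x,y)$ the point $x+\theta y$ is smooth for almost every $\theta$. Hence $E$ is a limit of planes $E_r$ in which smooth points are dense.

Let $Y_r$ be the span of the gradients at the smooth points of $E_r$. Then $\dim Y_r\le g$ and, by density, $\sigma_{B_*\cap Y_r}=\|\cdot\|$ on $E_r$. Along a subsequence, the $Y_r$ have constant dimension and converge to a subspace $Y$. By compactness of $B_*$, we get $\sigma_{B_*\cap Y}=\|\cdot\|$ on $E$. The restrictions to $E$ of $B_*$ and of $B_*\cap Y$ are thus compact convex sets with the same support function, so they coincide. □

We use the Blaschke–Kakutani theorem [11] (see also [9]): a norm on a real space of dimension at least three comes from an inner product if every plane is the range of a linear projection of norm one.

**Proposition 3.1**

*(i) If $n\ge3$, then $g=2$ if and only if the norm comes from an inner product.*

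*(ii) For the $\ell_p$ norm, $1\le p\le\infty$, we have $g=\min\{n,p\}$ if $p$ is an even integer, and $g=n$ otherwise.*

*Proof* (i) For an inner product norm, the gradient at $x$ is a multiple of a fixed linear image of $x$, so $g=2$. Conversely, let $g=2$ and take $E,Y$ as in Lemma 3.1. Then $\mathbb R^n=E\oplus Y^\perp$. For $x\in E$ and $z\in Y^\perp$,
$$\|x\|=\sigma_{B_*\cap Y}(x+z)\le\|x+z\|.$$
So the projection onto $E$ along $Y^\perp$ has norm one.

(ii) Let $p<\infty$ and $\theta\notin\mathbb Z$. The points $(\theta-1,\dots,\theta-n)'$ are smooth and lie in one plane. Their gradients are positive multiples of $(f_i(\theta))_{i\le n}$, where
$$f_i(\theta):=|\theta-i|^{p-1}\operatorname{sign}(\theta-i).$$
So $g$ is at least the rank of the family of functions $f_1,\dots,f_n$.

If $p$ is not an even integer, $f_i$ is the only member of the family that has no $C^\infty$ extension near $i$. The rank is then $n$. If $p$ is even, $f_i(\theta)=(\theta-i)^{p-1}$, and the rank is $\min\{n,p\}$ by Vandermonde's determinant. In that case the map $x\mapsto(x_i^{p-1})_{i\le n}$, restricted to any plane, is a form of degree $p-1$ in two variables. It has $p$ vector coefficients, so $g\le p$.

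For $p=\infty$, the points $(\cos(\theta-i/n))_{i\le n}$ lie in one plane. At $\theta=j/n$ the gradient is the $j$-th unit vector. □

## 4 Faces That Determine the Calmness Modulus

We begin with a covering lemma, which allows us to treat nonsmooth norms together with smooth ones. Its proof uses Brouwer's theorem and the following consequence of the area formula [8]: a Lipschitz map between Euclidean spaces of equal dimension, whose Jacobian vanishes almost everywhere on a measurable set, sends that set to a null set.

**Lemma 4.1** *Let $F_t$, $t\in J$, be finitely many nonempty compact convex subsets of $\mathbb R^n$, and put $F(\mu):=\sum_t\mu_tF_t$. Let $\Omega\subset\mathbb R^J_+$ be a polytope of positive dimension and $H:=\operatorname{span}(\Omega-\Omega)$. Assume that, for almost every $w\in\mathbb R^n$, the linear map*
$$H\ni\mu\mapsto\sum_t\mu_t\nabla\sigma_{F_t}(w) \tag{3}$$
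*is not injective. Then $\bigcup_{\mu\in\Omega}F(\mu)=\bigcup_{\mu\in\operatorname{rbd}\Omega}F(\mu)$.*

*Proof* Suppose that $q\in F(\mu^*)$ with $\mu^*\in\Omega$, but $q\notin F(\mu)$ for all $\mu\in\operatorname{rbd}\Omega$. Let $f:=(\sigma_{F_t})_{t\in J}$, and let $v(\mu)$ minimize
$$v\mapsto\mu'f(v)-q'v+\tfrac12|v|^2.$$
Strong convexity gives
$$|v(\mu)-v(\tilde\mu)|^2\le(\mu-\tilde\mu)'\big(f(v(\tilde\mu))-f(v(\mu))\big).$$
As $f$ is Lipschitz, so is $v(\cdot)$ on $\Omega$.

The optimality condition at $v=v(\mu)$ says that $q-v\in F(\mu)$ and $\mu'f(v)=(q-v)'v$. Since also $(\mu^*)'f(v)\ge q'v$, we obtain
$$(\mu^*-\mu)'f(v(\mu))\ge|v(\mu)|^2.$$
The right-hand side is bounded away from zero on $\operatorname{rbd}\Omega$.

Let $\Psi_w(\mu)$ be the orthogonal projection of $f(v(\mu)+w)$ onto $H$. For all sufficiently small $w\in\mathbb R^n$ and $y\in H$,
$$(\mu^*-\mu)'(\Psi_w(\mu)-y)>0\quad\text{on }\operatorname{rbd}\Omega. \tag{4}$$
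By Brouwer's theorem, $\mu\mapsto\operatorname{proj}_\Omega(\mu+\Psi_w(\mu)-y)$ has a fixed point. There, $\Psi_w(\mu)-y$ is normal to $\Omega$. By (4) the fixed point lies in $\operatorname{ri}\Omega$, and so $\Psi_w(\mu)=y$. Thus $\Psi_w(\Omega)$ contains a ball of $H$ for every small $w$.

On the other hand, by Fubini's theorem, almost every $w$ has the following property: for almost every $\mu\in\Omega$, the map $f$ is differentiable at $v(\mu)+w$ and (3) is not injective at that point. By Rademacher's theorem and the chain rule, the Jacobian of $\Psi_w$ then vanishes almost everywhere on $\Omega$. So $\Psi_w(\Omega)$ is null in $H$, a contradiction. □

**Theorem 4.1** *Every program satisfies $\kappa_{d^*}(\bar\pi)=\kappa(\bar\pi)$.*

*Proof* Fix a vector $h$ that belongs to an admissible pair. Choose an admissible $(h,\lambda^*)$ for which the smallest face $\Phi$ of $\Delta$ containing $\lambda^*$ has the least possible dimension $j$. By Lemma 2.1, it suffices to show that $j\ge1$ implies both $j\le n-3$ and $j\le g-2$.

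So assume $j\ge1$. Write $J:=\operatorname{supp}\lambda^*$, $G_t:=G(s_t(h))$, $Q(\lambda):=Q(h,\lambda)$ and $K:=K(h)$. Every $\lambda\in\Phi$ is compatible with $h$, and minimality gives
$$Q(\lambda)\cap K=\emptyset\quad\text{for }\lambda\in\operatorname{rbd}\Phi. \tag{5}$$
Fix
$$q=\gamma+\sum_{t\in J}\lambda^*_t\alpha_t\in K,\qquad \gamma\in B_*,\quad\alpha_t\in G_t.$$
Since the sets $G_t$ are convex, $Q$ maps convex combinations of multipliers to the corresponding Minkowski combinations.

*Step 1: the sets $Q(\lambda)$ lie in a common open half-space.* We have $\bar x\ne0$, since otherwise $G_t=B_*$ and $0\in Q(\lambda)$, contrary to (5). Let $e:=\bar x/\|\bar x\|$ and choose $u\in B_*$ with $u'e=1$. By (1),
$$q_0:=(\bar c'h)u\in Q(\lambda)\quad\text{for all }\lambda\in\Phi.$$
The projection $\alpha\mapsto(\alpha'e)u$ maps $B_*$ and each $G_t$ into itself. Hence, if $Q(\lambda)$ meets $e^\perp$, it contains $0$. By (5), this does not happen at any vertex of $\Phi$. Consequently $\bar c'h\ne0$, and the sets $Q(\lambda)$ of the vertices lie in $\{z:(\bar c'h)\,e'z>0\}$. The same follows for all $\lambda\in\Phi$.

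*Step 2: $j\le n-3$.* Let $L:=\operatorname{span}\{\bar a_t:t\in J\}$. As $\lambda^*$ is positive on $J$, we have $L\subset K$.

Suppose that $\dim L=1$. By the Slater condition, $\bar a_t=-\bar c/\mu_t$ with $\mu_t>0$ for $t\in J$. The vertices of $\Phi$ have singleton supports $\{t\}$, and their sets $Q$ are
$$B_*+\{z:\|z\|_*\le\mu_t,\ |z'\bar x-R\,\bar c'h|\le\mu_t\}.$$
These sets are nested. The largest contains $Q(\lambda^*)$, contrary to (5). Hence $\dim L\ge2$.

If $j\ge n-2$, a dimension count gives a nonzero pair $(\eta,\theta)\in\operatorname{span}(\Phi-\Phi)\times\mathbb R$, with $\theta\ge0$, such that
$$z:=\sum_{t\in J}\eta_t\alpha_t-\theta(q-q_0)\in L.$$
If $\eta=0$, then $q_0\in q+L\subset K$, contrary to (5). Otherwise, rescale the pair so that $\lambda:=\lambda^*+\eta\in\operatorname{rbd}\Phi$. The convex set $Q(\lambda)$ contains $q_0$ and $q+\theta(q-q_0)+z$. It therefore contains $q+z/(1+\theta)\in K$, again contrary to (5).

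*Step 3: passage to an exposed face.* Put
$$Z:=\bigcup_{\lambda\in\Phi}\mathbb R_+Q(\lambda),\qquad Z_0:=\bigcup_{\lambda\in\operatorname{rbd}\Phi}\mathbb R_+Q(\lambda).$$
By Step 1, $Z$ is generated by a compact convex subset of an open half-space, so it is a closed convex cone. By (5), $q\in Z\setminus Z_0$.

The half-line $q-\mathbb R_+q_0$ eventually leaves that half-space. Let $q^*$ be its last point in $Z$. Then $q^*\in\operatorname{bd}Z$, and $q^*\notin Z_0$ because $Z_0+\mathbb R_+q_0\subset Z_0$. Choose $v\ne0$ with $v'q^*=0$ and $v'z\le0$ for all $z\in Z$.

Let $G_0:=B_*$ and
$$\Omega:=\{\theta(1,\lambda):0\le\theta\le M,\ \lambda\in\Phi\}\subset\mathbb R_+^{\{0\}\cup J},$$
where $M$ is so large that $q^*\notin\theta Q(\lambda)$ whenever $\theta\ge M$ and $\lambda\in\Phi$. Then $\dim\Omega=j+1$, and
$$q^*\notin\sum_t\mu_tG_t\quad\text{for all }\mu\in\operatorname{rbd}\Omega, \tag{6}$$
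whereas $q^*\in\sum_t\mu_t^*G_t$ for some $\mu^*\in\operatorname{ri}\Omega$.

The linear function $\mu\mapsto\sum_t\mu_t\sigma_{G_t}(v)$ is nonpositive on $\Omega$ and vanishes at $\mu^*$. Hence it vanishes on $H:=\operatorname{span}\Omega$. It also follows that $q^*\in\sum_t\mu_t^*F_t$, where $F_t$ is the set of maximizers of $v$ on $G_t$.

*Step 4: $j\le g-2$.* Let $w$ be a point where all $\sigma_{F_t}$ are differentiable; almost every point qualifies. Then $\alpha_t(w):=\nabla\sigma_{F_t}(w)$ is the unique maximizer of $w$ on $F_t$.

For $r\in\mathbb N$, apply Lemma 3.1 to a plane containing $\bar x$ and $v+w/r$, and call the resulting subspace $Y_r$. Whether an element $\alpha\in B_*$ belongs to $G_t$ depends only on $\alpha'\bar x$. Therefore $v+w/r$ has a maximizer $\alpha_t^r$ on $G_t$ that lies in $Y_r$.

Every cluster point of $(\alpha_t^r)_r$ belongs to $F_t$. For $\alpha\in F_t$ we have
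$$w'\alpha^r_t\ge w'\alpha+r\,v'(\alpha-\alpha_t^r)\ge w'\alpha.$$
Thus $\alpha_t^r\to\alpha_t(w)$. Rank cannot increase in the limit, so the vectors $\alpha_t(w)$, $t\in\{0\}\cup J$, span a space of dimension at most $g$.

This space is not contained in $v^\perp$, since $v'\alpha_0(w)=\|v\|$. By Step 3, however, the map (3) takes its values in $v^\perp$. Its rank is therefore at most $g-1$. If $j+1\ge g$, the map is not injective, and Lemma 4.1 contradicts (6). □

## 5 Lower Bound on the Dimension of the Faces

We first describe a way of building programs from parallel sections of $B_*$. It will be used again in Section 6.

Fix a smooth unit vector $e$ with gradient $u$. For $|s|\le1$ let
$$W(s):=\{\omega\in e^\perp:su+\omega\in B_*\},\qquad w(z,s):=\sigma_{W(s)}(z).$$
The graph of $W$ is compact and convex, $0\in W(s)$, and $W(\pm1)=\{0\}$ by smoothness. Hence $w(z,\cdot)$, extended by zero outside $[-1,1]$, is uniformly continuous.

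Let $1\le r\le n-2$ and $n_0:=n-r-1$. The construction uses the following data.

**(D1)** Numbers $\bar s_j\in[-1,1]$, $A_{lj}\ge0$ and $c_l>0$, for $1\le j\le N$ and $0\le l\le r$, with
$$A_{0j}-\sum_{l=1}^rA_{lj}=\bar s_j,\qquad V:=c_0-\sum_{l=1}^rc_l>0.$$
The set
$$\mathcal P:=\Big\{\mu\in\mathbb R^N_+:\sum_jA_{lj}\mu_j\le c_l,\ l=1,\dots,r\Big\}$$
is required to be bounded, with $\sum_jA_{0j}\mu_j<c_0$ on $\mathcal P$.

**(D2)** Points $\mu^*\in\mathcal P$ and $\omega^*\in\sum_j\mu_j^*W(\bar s_j)$, and linearly independent vectors $z_1,\dots,z_{n_0}\in u^\perp$ with $z_i'\omega^*\ge1$.

**(D3)** A number $\eta\in\,]0,1]$ such that the vectors $v_i:=Vz_i-e$ satisfy $\|e+\eta v_i\|\le1-\eta/2$.

Such an $\eta$ always exists, because $e$ is smooth and $u'v_i=-1$.

For $y=(y_0,\dots,y_r)$ put
$$c(y):=\sum_{l=0}^rc_ly_l,\qquad \ell(y):=\frac12\Big(y_0-\frac1r\sum_{l=1}^ry_l\Big),\qquad y^*:=(1,-1,\dots,-1),$$
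$$\delta(y):=1-\ell(y)=\frac{1-y_0}2+\frac1{2r}\sum_{l=1}^r(1+y_l).$$
Let $s_t(y)$, $t\in T_0$, be the family of linear forms consisting of the $r+1$ coordinates $y_l$ and the $N$ forms $\sum_{l=0}^rA_{lj}y_l$. Their values at $y^*$ are $\pm1$ and $\bar s_j$, respectively.

For $\mu\in\mathcal P$, let $\lambda(\mu)$ give weight $c_l-\sum_jA_{lj}\mu_j$ to $y_l$, and weight $\mu_j$ to the $j$-th remaining form. These are exactly the nonnegative solutions of
$$\sum_{t\in T_0}\lambda_ts_t(\cdot)=c(\cdot). \tag{7}$$

**Proposition 5.1** *Assume (D1)–(D3), and let $d\ge0$ and $0<\varepsilon\le\eta/4$. Suppose that no pair $(y,\mu)$, with $\mu$ in the $d$-skeleton of $\mathcal P$, satisfies both*
$$y_0\le1,\qquad y_l\ge-1\ \ (1\le l\le r),\qquad\delta(y)\le2\varepsilon, \tag{8}$$
*and*
$$\sum_{t\in T_0}\lambda_t(\mu)\,w(z_i,s_t(y))\ge c(y)/V\qquad(1\le i\le n_0). \tag{9}$$
*Then there is a program with $n+N+1$ constraints such that $\kappa(\bar\pi_k)=U$ for all $k>0$, while $\kappa_d(\bar\pi_k)\le(1-\varepsilon)U$ for all sufficiently large $k$.*

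*Proof* *The program.* The vectors $e,v_1,\dots,v_{n_0}$ are linearly independent. Complete them to a basis with $p_1,\dots,p_r$. For a large $M\ge2(n_0+1)$, introduce linear coordinates $(y,\xi)\in\mathbb R^{r+1}\times\mathbb R^{n_0}$ on $\mathbb R^n$ by
$$h=M\ell(y)e+\eta\sum_{i=1}^{n_0}(\xi_i+\ell(y))v_i+\sum_{l=1}^r(y_l+\ell(y))p_l. \tag{10}$$
Define $\bar c$ by $\bar c'h=c(y)$. As the forms $-\bar a_t'h$, take the $s_t(y)$, $t\in T_0$, together with the *side forms*
$$\xi_1,\ \dots,\ \xi_{n_0},\qquad\psi:=(M-n_0-1)\ell(y)-\sum_i\xi_i.$$
Put $\bar x:=\rho e$ and $\bar b_t:=\bar a_t'\bar x$, where $\rho>0$ will be chosen last.

A point $\bar x+h$ is feasible exactly when all these forms are nonnegative at $h$. If in addition $c(y)\le0$, then $y=0$, and hence $\xi=0$. So $\bar x$ is the unique solution. Taking $y=\hat y:=(2,1,\dots,1)$ and small positive $\xi_i$ gives a Slater point.

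Comparing coefficients of $\xi$, we see that any $\lambda\in\Delta$ gives the same weight $\nu$ to all side forms. The face $\{\nu=0\}$ is the affine copy $\lambda(\mathcal P)$ of $\mathcal P$. Evaluating (1) at $(\hat y,0)$ shows that $\Delta$ is bounded independently of $M$.

*Compatible pairs.* Let $(h,\lambda)$ be compatible. The constants implicit in $O(\cdot)$ below do not depend on $M$, $\rho$ or the pair.

If $\nu>0$, all side forms have values in $[-1,1]$, so $\xi$ and $M\ell(y)$ are $O(1)$. Furthermore, $y_l\ge-1$ for all $l$, and $c(y)\le\sum_t\lambda_t=O(1)$ by (1). Hence $y=O(1)$ and $\|h\|=O(1)$.

If $\nu=0$, the form $y_0$ has positive weight by (D1), so $y_0\le1$. Thus $\delta:=\delta(y)\ge0$ and $y-y^*=O(\delta)$. Put $\zeta_i:=\xi_i+1\ge0$ and $S:=\sum_i\zeta_i$. Then
$$0\le\psi+1=M(1-\delta)+(n_0+1)\delta-S,$$
and (10) becomes
$$h=(\psi+1)e+\sum_i\zeta_i(e+\eta v_i)+O(\delta).$$
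By (D3), for $M$ large enough,
$$\|h\|\le M(1-\delta)-\tfrac12\eta S+O(\delta)\le M-\tfrac12(M\delta+\eta S).$$
If $\psi\le1$, then $M\delta+S\ge M-2\ge M/2$, and so $\|h\|\le(1-\eta/4)M$.

We may therefore fix $M$ so that all compatible pairs satisfy $\|h\|\le M$ and
$$\|h\|>(1-\varepsilon)M\ \Longrightarrow\ \nu=0,\ \ \psi>1,\ \text{ and (8) holds}. \tag{11}$$

*The upper bound is attained.* The point $h^*:=Me$ has coordinates $y=y^*$ and $\xi_i=-1$. It is compatible with $\lambda(\mu^*)$, so $U=RM$ by (2).

The cone $K(h^*)$ contains the forms $-c$, $y_l$ and $\xi_i$, and hence also the forms $-y_l$. The coefficient of $\xi_i$ in a linear form $q'h$ is $\eta\,q'v_i$. So $K(h^*)$ contains every $q$ with $q'v_i\ge0$ for all $i$.

Since $su+W(s)\subset G(s)$, the set $Q(h^*,k\lambda(\mu^*))$ of the program $\bar\pi_k$ contains $k(Vu+\omega^*)$. By (D2),
$$(Vu+\omega^*)'v_i=V(z_i'\omega^*-1)\ge0.$$
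The pair is admissible, and $\kappa(\bar\pi_k)=U$ for every $k>0$ and every $\rho>0$.

*The $d$-skeleton falls short.* The pairs $(y,\mu)$ that satisfy (8), with $\mu$ in the $d$-skeleton of $\mathcal P$, form a compact set. By hypothesis, there is $\beta>0$ such that each of them has an index $i$ with
$$V\sum_t\lambda_t(\mu)w(z_i,s_t(y))-c(y)\le-2\beta.$$
If $\alpha\in G(s)$, then $|\alpha'e-s|\le2/\rho$ and $\alpha'v_i\le Vw(z_i,\alpha'e)-\alpha'e$. By uniform continuity and (7), we can fix $\rho$ so large that, whenever such a pair arises from a compatible $(h,\lambda(\mu))$, the corresponding index satisfies
$$q'v_i\le\|v_i\|-k\beta\quad\text{for all }q\in Q(h,k\lambda(\mu)). \tag{12}$$

Now let $k>\max_i\|v_i\|/\beta$, and let $(h,\lambda)$ be compatible with $\lambda\in\Delta_d$ and $\|h\|>(1-\varepsilon)M$. By (11), $\lambda=\lambda(\mu)$ with $\mu$ in the $d$-skeleton of $\mathcal P$, and (12) applies. Thus $q'v_i<0$ on $Q(h,k\lambda)$.

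Also by (11), the index of $\psi$ is not in $D(h)$. Since $v_i$ has coordinates $y=0$ and $\xi\ge0$, we get $q'v_i\ge0$ on $K(h)$. So $(h,k\lambda)$ is not admissible for $\bar\pi_k$, and Lemma 2.1 completes the proof. □

**Theorem 5.1** *Fix any norm on $\mathbb R^n$ and let $0\le d<d^*$. There exist $\varepsilon>0$ and a program with $n+d+3$ constraints such that $\kappa(\bar\pi_k)=U$ for all $k>0$, and $\kappa_d(\bar\pi_k)\le(1-\varepsilon)U$ for all sufficiently large $k$. In particular,*
$$\tau_d(\bar\pi)<\tau(\bar\pi)=+\infty.$$

*Proof* Let $r:=1$ and $N:=d+2$, so that $N\le n-2=n_0$ and $N+1\le g$. Choose smooth points $e,x_1,\dots,x_N$ in one plane, with $\|e\|=1$ and with linearly independent gradients $u,\alpha_1,\dots,\alpha_N$.

Let $z\ne0$ be a vector of that plane with $u'z=0$. No $x_j$ is parallel to $e$, and multiplication by a nonzero scalar changes a gradient at most in sign. We may thus assume that $x_j=z+\theta_je$. Put
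$$\bar s_j:=\alpha_j'e,\qquad\omega_j:=\alpha_j-\bar s_ju,\qquad\beta_j:=z'\omega_j.$$
The $\omega_j$ are linearly independent. Since $\alpha_j$ is the only maximizer of $x_j$ on $B_*$, the vector $\omega_j$ is the only maximizer of $z$ on $W(\bar s_j)$. As $0\in W(\bar s_j)$, this gives $\beta_j>0$.

Set $A_{1j}:=c_1\beta_j$ and $A_{0j}:=\bar s_j+A_{1j}$. Taking first $c_1$ and then $c_0$ large, we obtain (D1) with the simplex
$$\mathcal P=\Big\{\mu\ge0:\sum_j\beta_j\mu_j\le1\Big\}.$$
Let $\mu_j^*:=1/(N\beta_j)$ and $\omega^*:=\sum_j\mu_j^*\omega_j$, so that $z'\omega^*=1$.

Suppose that $\omega^*\in\sum_j\mu_jW(\bar s_j)$ with $\mu\in\mathcal P$. Evaluating at $z$ and using uniqueness of the maximizers, we get $\omega^*=\sum_j\mu_j\omega_j$. Hence $\mu=\mu^*$. So $\omega^*$ belongs to none of the sets
$$X_i:=\bigcup\Big\{\sum_j\mu_jW(\bar s_j):\mu\in\mathcal P,\ \mu_i=0\Big\},\qquad1\le i\le N.$$
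These are compact convex subsets of $e^\perp$ containing $0$. Every linear form on $e^\perp$ is represented by a vector of $u^\perp$. By strict separation, the relatively open sets
$$O_i:=\{\tilde z\in u^\perp:\tilde z'\omega^*>1>\sigma_{X_i}(\tilde z)\}$$
are nonempty. Choose linearly independent $z_1,\dots,z_{n_0}$, with $z_i\in O_i$ for $i\le N$ and $z_i\in O_1$ for $i>N$. This gives (D2), and we take any $\eta$ as in (D3).

A point $\mu$ in the $d$-skeleton of the $(d+2)$-dimensional simplex $\mathcal P$ has some coordinate $\mu_i=0$. At $y=y^*$, the $i$-th inequality of (9) reads $\sum_j\mu_jw(z_i,\bar s_j)\ge1$. It fails because $z_i\in O_i$. As $\varepsilon\downarrow0$, condition (8) forces $y\to y^*$. By compactness and continuity, the hypothesis of Proposition 5.1 holds for small $\varepsilon$. □

Theorems 4.1 and 5.1 together give the main result.

**Corollary 5.1** *For any norm on $\mathbb R^n$ and any integer $d\ge0$, the following are equivalent:*

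*(i) $\kappa_d(\bar\pi)=\kappa(\bar\pi)$ for every program;*

*(ii) $\tau_d(\bar\pi)=\tau(\bar\pi)$ for every program;*

*(iii) $d\ge\min\{n-3,\ g-2\}$.*

Proposition 3.1 makes this explicit.

**Corollary 5.2**

*(i) The equality $\kappa_0=\kappa$ holds for every program if and only if $n\le3$ or the norm comes from an inner product. The same is true of $\tau_0=\tau$.*

*(ii) For the $\ell_p$ norm on $\mathbb R^n$, with $n\ge3$ and $1\le p\le\infty$, the least $d$ in Corollary 5.1 is*
$$d^*=\begin{cases}\min\{n-3,\ p-2\}&\text{if $p$ is an even integer},\\ n-3&\text{otherwise}.\end{cases}$$

**Example 5.1** In $\mathbb R^{100}$, vertices suffice for the $\ell_2$ norm. For the $\ell_4$ norm, two-dimensional faces suffice and edges do not. For the $\ell_1$, $\ell_3$ and $\ell_\infty$ norms, some programs require faces of dimension $97$. In $\mathbb R^4$, every norm that does not come from an inner product admits a program with seven constraints and $\tau_0<\tau=+\infty$.

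## 6 Dimension-Free Estimates

By Theorem 5.1, small faces need not approximate the critical objective size within any factor. They do approximate the modulus, uniformly in the dimension and the norm.

The order $N^{-2}$ for approximating a concave function with $N$ linear pieces is classical (see, e.g., [13]). We need a one-sided version in which the same nodes serve for all functions.

**Lemma 6.1** *Let $N\ge3$ be an integer, $\varepsilon:=9/(2N^2)$ and $\theta:=1-\varepsilon$. Let $\mathbb P$ be a finitely supported probability measure on $[-1,1]$. There are at most $2N+1$ nodes in $[-1,1]$, including $\pm1$, with the following property. For every concave $\phi:[-1,1]\to\mathbb R_+$, the piecewise linear interpolant $\tilde\phi$ of $s\mapsto\phi(\theta s)$ at these nodes satisfies*
$$\int\tilde\phi\,d\mathbb P\ge\theta\int\phi\,d\mathbb P. \tag{13}$$

*Proof* Put $\beta:=2/N^2$ and $\chi(s):=1-s+\mathbb P([s,1])$ for $s\in[0,1]$. Take the nodes $x_0:=1$ and
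$$x_i:=\inf\{s\in[0,1]:\chi(s)\le i^2\beta\},\qquad1\le i\le N,$$
with $x_i:=1$ if the set is empty. Then $x_N=0$. On $I_i:=\,]x_i,x_{i-1}[$ we have $(i-1)^2\beta\le\chi\le i^2\beta$. Hence
$$\operatorname{length}(I_i)+\mathbb P(I_i)\le(2i-1)\beta. \tag{14}$$
Choose nodes in $[-1,0]$ by the mirror-image construction.

Inequality (13) is linear in $\phi$ and involves finitely many of its values. So we may assume that
$$\phi(s)=\phi(0)+as-\sum_j\nu_j(\pm s-\xi_j)_+,\qquad\nu_j\ge0,\quad0\le\xi_j<1.$$
From $\phi(1)+\phi(-1)\ge0$ we get $\sum_j\nu_j(1-\xi_j)/2\le\phi(0)$. Therefore $\phi$ is a multiple of $s$ plus a nonnegative combination of the constant $1$ and of functions $\phi_\xi(\pm s)$, where
$$\phi_\xi(s):=\tfrac12(1-\xi)-(s-\xi)_+,\qquad0\le\xi<1.$$
For the function $s$, (13) is an equality, and for the constant it is clear. By symmetry it remains to treat $\phi_\xi$.

Let $y:=\xi/\theta$. The difference $\phi_\xi(\theta s)-\theta\phi_\xi(s)$ is at least $\varepsilon(1-\xi)/2$, and it equals $\varepsilon(1-\xi)/2+\varepsilon\xi$ for $s\ge y$. The interpolation of $\phi_\xi(\theta\,\cdot)$ is exact unless $y$ lies in some $I_i$, so assume that it does. Then
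$$\int\big(\phi_\xi(\theta s)-\theta\phi_\xi(s)\big)\,d\mathbb P\ \ge\ \frac\varepsilon2\max\{1-y,\ \mathbb P([y,1])\}\ \ge\ \frac\varepsilon4\chi(y). \tag{15}$$

The interpolation error vanishes outside $I_i$ and is at most $\min\{1-y,\operatorname{length}(I_i)/4\}$. If $i=1$, by (14) its integral is at most $(1-y)\beta\le\varepsilon(1-y)/2$. If $i\ge2$, by (14) its integral is at most
$$\frac{(2i-1)^2\beta^2}{16}\le\frac{9(i-1)^2\beta^2}{16}\le\frac\varepsilon4\chi(y).$$
In both cases (13) follows from (15). □

**Theorem 6.1** *For every dimension, every norm, every program and every integer $N\ge3$,*
$$\kappa_{2N}(\bar\pi)\ge\Big(1-\frac9{2N^2}\Big)\kappa(\bar\pi).$$

*Proof* Let $(h,\lambda)$ be admissible, $J:=\operatorname{supp}\lambda$ and $s_t:=s_t(h)$. Apply Lemma 6.1 to the probability measure with masses proportional to $\lambda_t$ at the points $s_t$, $t\in J$.

Consider the multipliers $\mu\in\Delta$, supported in $J$, such that
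$$\sum_t\mu_tf(s_t)=\sum_t\lambda_tf(s_t)$$
for every continuous piecewise linear $f$ with the chosen nodes. These functions form a space of dimension at most $2N+1$, and the equation for $f(s)=s$ holds automatically by (1). We thus obtain a nonempty section of a face of $\Delta$ by at most $2N$ hyperplanes. Any vertex $\mu$ of this section lies in $\Delta_{2N}$.

Take $u\in B_*$ with $u'\bar x=\|\bar x\|$. For any $v\in\mathbb R^n$, the function $\phi(s):=\sigma_{G(s)}(v)-s\,u'v$ is concave and nonnegative on $[-1,1]$. Hence
$$\sum_t\mu_t\phi(\theta s_t)\ge\sum_t\mu_t\tilde\phi(s_t)=\sum_t\lambda_t\tilde\phi(s_t)\ge\theta\sum_t\lambda_t\phi(s_t).$$
Using (1) and comparing support functions, we get $\theta Q(h,\lambda)\subset Q(\theta h,\mu)$. Since $K(h)\subset K(\theta h)$, the compatible pair $(\theta h,\mu)$ is admissible. Lemma 2.1 gives the result. □

The order of this estimate cannot be improved, even for entrywise perturbations, which correspond to the $\ell_1$ norm on the variables.

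**Theorem 6.2** *Let $d\ge0$ and equip $\mathbb R^{8(d+3)}$ with the $\ell_1$ norm. There is a program with $\tau(\bar\pi)=+\infty$ such that, for all sufficiently large $k$,*
$$\kappa_d(\bar\pi_k)\le\Big(1-\frac1{900(d+3)^2}\Big)\kappa(\bar\pi_k).$$

*Proof* We apply Proposition 5.1 with
$$r:=d+3,\quad n:=8r,\quad N:=2r,\quad\varepsilon:=\frac1{900r^2},\quad u:=(1,\dots,1)',\quad e:=u/n.$$

*The data.* For $1\le j\le N$, let $\alpha_j$ have its first $4r+j$ entries equal to $1$ and the others equal to $-1$. Put $\bar s_j:=\alpha_j'e=j/(4r)$ and $\omega_j:=\alpha_j-\bar s_ju$. Define
$$\phi_i(s):=1-|s-\bar s_i|-\bar s_is\quad(|s|\le1),\qquad\phi_i(s):=0\quad(|s|>1).$$
These functions are $2$-Lipschitz, and $\phi_i(\bar s_j)\in[1/2,1]$.

For $\alpha\in B_*=[-1,1]^n$ we have
$$\alpha_i'\alpha/n=1-\|\alpha-\alpha_i\|_1/n\le1-|\alpha'e-\bar s_i|,$$
with equality when $\alpha=\alpha_j$. Consequently,
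$$w(\omega_i/n,s)\le\phi_i(s),\qquad\omega_i'\omega_j/n=\phi_i(\bar s_j). \tag{16}$$

Set
$$\mu_j^*:=\frac1{2r},\qquad\omega^*:=\sum_j\mu_j^*\omega_j,\qquad\theta_i:=\sum_j\mu_j^*\phi_i(\bar s_j),\qquad z_i:=\frac{\omega_i}{n\theta_i}\quad(i\le N).$$
The $z_i$ are linearly independent, lie in $u^\perp$, and satisfy $z_i'\omega^*=1$ and $\|z_i\|_\infty\le3/n$. Complete them to $n_0$ independent vectors using the relatively open set
$$\{z\in u^\perp:z'\omega^*>1,\ \|z\|_\infty<4/n\},$$
which contains $\frac54z_1$.

For $1\le l\le r$ let
$$A_{lj}:=\frac{\phi_{2l-1}(\bar s_j)+\phi_{2l}(\bar s_j)}r,\qquad c_l:=\frac{\theta_{2l-1}+\theta_{2l}}r.$$
All these numbers lie in $[1/r,2/r]$. Thus $\sum_j\mu_j\le2$ on $\mathcal P$, and clearly $\mu^*\in\mathcal P$. Put $A_{0j}:=\bar s_j+\sum_{l\ge1}A_{lj}\le5/2$ and $c_0:=6$. Then (D1) and (D2) hold, with $V\in[4,5]$.

For $\eta:=1/21$, the vectors $e+\eta v_i$ are nonnegative and so have norm $1-\eta$. This gives (D3), and $\varepsilon\le\eta/4$.

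*The hypothesis on the skeleton.* Suppose that $(y,\mu)$ satisfies (8) and (9), with $\mu\in\mathcal P$. Then
$$\sum_{l=0}^rc_l|y_l-y_l^*|\le12\,\delta(y)\le24\varepsilon.$$
The forms $s_t$ have nonnegative coefficients. By (7), the sum just displayed therefore bounds both $|c(y)-V|$ and $\sum_t\lambda_t(\mu)|s_t(y)-s_t(y^*)|$. Multiplying (9) by $\theta_i$ and using (16), we obtain
$$E_i:=\sum_j(\mu_j-\mu_j^*)\phi_i(\bar s_j)\ge-48\varepsilon-6\varepsilon=-54\varepsilon\qquad(i\le N).$$
The inequalities defining $\mathcal P$ say that $E_{2l-1}+E_{2l}\le0$. Hence $|E_i|\le54\varepsilon$ for all $i\le N$.

For $2\le i\le N-1$, taking second differences in the definition of $\phi_i(\bar s_j)$ gives
$$E_{i-1}-2E_i+E_{i+1}=-\frac{\mu_i-\mu_i^*}{2r}.$$
So $|\mu_i-\mu_i^*|\le432\,r\varepsilon<1/(2r)$, and $\mu_i>0$. At most $r+2$ of the inequalities defining $\mathcal P\subset\mathbb R^{2r}$ are thus active at $\mu$. The smallest face containing $\mu$ has dimension at least $r-2=d+1$, and Proposition 5.1 applies. □

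**Corollary 6.1** *For $d\ge6$, the supremum over all dimensions, norms and programs satisfies*
$$\frac1{900(d+3)^2}\ \le\ \sup\Big(1-\frac{\kappa_d(\bar\pi)}{\kappa(\bar\pi)}\Big)\ \le\ \frac{18}{(d-1)^2}.$$

*Proof* Use Theorem 6.2, and Theorem 6.1 with $N=\lfloor d/2\rfloor$. □

## 7 Conclusions

For linear programs with a unique solution and a Slater point, we have identified the multipliers needed to realize the calmness modulus under full perturbations. Faces of dimension $\max\{0,\min\{n-3,g-2\}\}$ always suffice (Theorem 4.1), and for no norm can this number be lowered (Theorem 5.1).

This marks the limit of strategies built on minimal KKT index sets, such as those of [7]. If further constraints with vanishing multipliers are allowed, such strategies can reach the exact modulus of every program when $n\le3$ or the norm comes from an inner product. In all other cases, there are programs for which they certify only a finite critical objective size although the true one is infinite. For the modulus itself, the worst relative loss with faces of dimension $d$ has order $d^{-2}$ (Corollary 6.1).

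We have not sought closed expressions for $\kappa$ or $\tau$, and the constants in Corollary 6.1 are not claimed to be optimal.

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
2. Camacho, J.: Bridging local and semilocal stability: a topological approach. arXiv:2603.10542 (2026)
3. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034 (2023)
4. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Lipschitz upper semicontinuity of linear inequality systems under full perturbations. arXiv:2505.02575 (2025)
5. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Calmness modulus of fully perturbed linear programs. Math. Program. **158**, 267–290 (2016)
6. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
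7. Cánovas, M.J., Henrion, R., Parra, J., Toledo, F.J.: Critical objective size and calmness modulus in linear programming. Set-Valued Var. Anal. **24**, 565–579 (2016)
8. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
9. Fitzpatrick, S., Calvert, B.: Sets invariant under projections onto two dimensional subspaces. Comment. Math. Univ. Carolin. **32**, 233–239 (1991)
10. Gfrerer, H., Mordukhovich, B.S.: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. **25**, 2081–2119 (2015)
11. Kakutani, S.: Some characterizations of Euclidean space. Japan. J. Math. **16**, 93–97 (1939)
12. Kyparisis, J.: Sensitivity analysis for nonlinear programs and variational inequalities with nonunique multipliers. Math. Oper. Res. **15**, 286–298 (1990)
13. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
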